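# Age Minimization with Energy and Distortion Constraints over Shared Erasure Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study access points that fuse random numbers of sensor measurements and forward the results over shared erasure channels. Each has an energy budget and a distortion requirement that is constant or tightens with the age. For a single access point, Yao, Wang and Shroff showed that a randomized threshold policy is optimal. Sharing is delicate, because a delayed update faces a stricter requirement, which delays it further.

We assume that the measurement counts are i.i.d. over time and independent across access points, and that the erasure probabilities are bounded away from 0 and 1. Suppose that given threshold policies together make at most $\rho$ transmissions per slot on average, where $\rho\ge3$. We construct a centralized scheduler on $\rho+O(\rho^{2/3}\ln^{1/3}\rho)$ channels under which no access point spends more energy than on a private channel. Every age tail probability of every access point is at most $1+e^{-\rho^{1/3}}$ times its private-channel value. The constant depends only on the bound on the erasure probabilities. Thus a vanishing fraction of spare channels suffices to approach the relaxation bound for all nondecreasing age penalties.

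More generally, for large $\rho$ and $\rho^{1/3}\ln^{2/3}\rho\le L\le\rho$, the worst-case number of spare channels needed for the factor $1+e^{-L}$ is $\Theta(\sqrt{\rho L})$. With no spare channels, the ratio of the optimal average age to the relaxation bound is unbounded for every number of channels.

## I. Introduction

The age of information [1] is the time since the newest update held by a receiver was generated. When an update is fused from several sensors, its quality matters too. Yao, Wang and Shroff [2] modeled this by allowing an access point to transmit only when it has received enough measurements, with the required number growing with the age. They found the policy that minimizes the average age under an energy budget, for one access point with its own channel.

### A. Problem and Applications

A deployment usually has many more access points than channels. We ask whether the single-link design survives when the channels are shared.

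The usual method relaxes the per-slot channel limit to an average limit. It solves each link separately and then drops the requests that do not fit. Tightening requirements are a problem for this method. An access point that misses several updates may reach a requirement that it can seldom meet, and such rare events can dominate its average age. Dropping each request with a fixed small probability changes the exponential rate at which these events occur. So we must preserve the whole age distribution up to a multiplicative factor, however far out in the tail.

The same need arises even with constant requirements.

*Example 1: patient monitoring.* Each gateway may have to keep its probability of exceeding an age limit below a very small target. An additive error bound says little about such a target.

*Example 2: remote estimation.* For an unstable plant, the estimation error grows exponentially with the age. A small change in the decay rate of the age tail can make the mean error infinite.

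### B. Related Works

Constant-factor guarantees for weighted average age were proved in [3], and for interfering access points in [4]. Relaxation followed by truncation is asymptotically optimal for average age under power constraints [5]. The Whittle index policy is analyzed for large systems in [6], and index policies for general age penalties are studied in [7], [8]. Age-violation constraints with energy costs appear in [9], and distortion constraints in a multiuser uplink appear in [10]. To our knowledge, no earlier result bounds all age tails multiplicatively, with no extra energy, uniformly over the instance. Table I compares the closest results.

**Table I: Related Works**

| Ref. | Objective | Age-dependent requirement | Shared channels | Guarantee |
|---|---|---|---|---|
| [2] | Average age | Yes | No | Optimal |
| [3] | Weighted average age | No | Yes | Constant factor |
| [5], [6] | Average age | No | Yes | Asymptotically optimal |
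| [11] | Bounded rewards, identical finite-state arms | General dynamics | Yes | Additive $O(N^{-1/2})$ under a synchronization assumption, with an instance-dependent constant |
| This paper | All age tails of all access points | Yes | Yes | Uniform factor $1+o(1)$, using an $o(1)$ fraction of spare channels |

We borrow several ideas. Steering a system by independent simulated copies of its relaxed policies is the Follow-the-Virtual-Advice method of Hong, Xie, Chen and Wang [11]. Comparison with an optimum that has fewer resources is resource augmentation [12]. Protecting tails by favoring long-delayed work is familiar from queueing [13], as is square-root spare capacity [14].

### C. Key Contributions

- We show that the threshold policies of [2] bound the entire age distribution of every network policy (Theorem 1).
- Our main result implements these policies on shared channels, when erasure probabilities are bounded away from 0 and 1. It uses no extra energy and increases each age tail by a factor of at most $1+e^{-L}$ (Theorem 2). In particular, any policy on $K$ channels is matched within $1+o(1)$, for all nondecreasing penalties at once, on $K+o(K)$ channels (Corollary 1).
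- We prove that the number of spare channels has the optimal order throughout the accuracy range of Theorem 2. We also prove that some spare capacity is needed for any finite factor, even for plain average age (Theorem 3).

## II. System Model

There are $N$ access points and $K$ interchangeable channels. In slot $t\ge1$, access point $i$ receives $\Lambda_{i,t}\in\{0,\dots,M_i\}$ measurements. These counts are i.i.d. over $t$ and independent across $i$. The action $u_{i,t}=1$ means that it transmits its fused sample. A transmission is erased with probability $p_i<1$, independently of everything else.

A policy is centralized and may randomize. It knows the statistics, the current counts and all past outcomes.

### A. Age of Information

We set $\Delta_{i,1}=1$. If access point $i$ delivers an update in slot $t$, then $\Delta_{i,t+1}=1$. Otherwise $\Delta_{i,t+1}=\Delta_{i,t}+1$.

### B. Distortion Requirement, Energy and Channel Constraints

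As in [2], transmission is allowed only if $\Lambda_{i,t}\ge D_i(\Delta_{i,t})$, where $D_i$ is nondecreasing. The function
$$W_i(v)=\mathbb P(\Lambda_{i,t}\ge D_i(v))$$
is therefore nonincreasing. We assume $\inf_vW_i(v)>0$.

Each transmission uses one unit of energy and one channel, so $\sum_iu_{i,t}\le K$ in every slot. Our main theorem uses the following condition, which holds whenever all $p_i\in[\gamma,1-\gamma]$.

**Assumption 1.** For some $\gamma\in(0,1/2]$ and all $i$, we have $1-p_i\ge\gamma$ and $(1-p_i)W_i(1)\le1-\gamma$.

### C. Optimization Problem

A *penalty* is a nondecreasing function $f:\mathbb N^+\to[0,\infty)$. Define
$$\bar A_i(f)=\limsup_{T\to\infty}\frac1T\sum_{t\le T}\mathbb Ef(\Delta_{i,t}),\qquad \bar E_i=\limsup_{T\to\infty}\frac1T\sum_{t\le T}\mathbb Eu_{i,t}.$$

*Problem 1 (Shared channels):* Given penalties $f_i$ and budgets $E_i$, let $\mathrm{OPT}(K)$ be the infimum of $\sum_i\bar A_i(f_i)$ over policies on $K$ channels with $\bar E_i\le E_i$ for all $i$.

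## III. Threshold Policies and the Relaxed Problem

Consider one access point with a private channel, and omit its index. A *threshold policy* has parameters $k\ge1$ and $\mu\in(0,1]$. It is silent at ages below $k$. When the requirement is met, it transmits with probability $\mu$ at age $k$ and with probability one at greater ages.

Its delivery probability at age $v$ is
$$s(v)=(1-p)W(v)\big(\mu\mathbf 1_{\{v=k\}}+\mathbf 1_{\{v>k\}}\big).$$
The probability that a cycle reaches age $v$, the stationary age law, and the average energy are
$$\sigma(v)=\prod_{j<v}(1-s(j)),\qquad z(v)=\frac{\sigma(v)}{\sum_j\sigma(j)},\qquad e=\frac{z(1)}{1-p}.\tag{1}$$
Telescoping gives
$$\sum_{j\ge v}z(j)s(j)=z(v)=(1-p)\,e\,\sigma(v).\tag{2}$$

Let $e^{\max}$ be the energy for $k=\mu=1$. By continuity and monotonicity, each $e\in(0,e^{\max}]$ belongs to exactly one threshold policy. Write
$$Z(x;e)=\sum_{v>x}z(v),\qquad \Phi(f;e)=\sum_vf(v)z(v).$$
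For $e=0$ the access point is silent, and we set $Z(x;0)=1$ and $\Phi(f;0)=\sup f$.

*Problem 2 (Relaxation):* Let $\mathrm{LB}(K)$ be the infimum of $\sum_i\Phi_i(f_i;e_i)$ subject to $0\le e_i\le\min\{E_i,e_i^{\max}\}$ and $\sum_ie_i\le K$.

**Theorem 1.** *For every policy on $K$ channels there are $e_i\in[0,\min\{\bar E_i,e_i^{\max}\}]$ with $\sum_ie_i\le K$ such that $\bar A_i(f)\ge\Phi_i(f;e_i)$ for every $i$ and every penalty $f$. In particular, $\mathrm{LB}(K)\le\mathrm{OPT}(K)$.*

*Proof.* See Appendix A. ∎

## IV. Attaining the Relaxation on Shared Channels

### A. A Vanishing Fraction of Spare Channels Suffices

**Theorem 2.** *Under Assumption 1, there is a constant $C$ depending only on $\gamma$ with the following property. Let $\rho\ge3$ and*
$$\rho^{1/3}\ln^{2/3}\rho\le L\le\rho.\tag{3}$$
*Let $e_i\in[0,e_i^{\max}]$ satisfy $\sum_ie_i\le\rho$. If $K\ge\rho+C\sqrt{\rho L}$, then there is a policy on $K$ channels such that, for all $i$, $t$ and $x$,*
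$$\bar E_i\le e_i\qquad\text{and}\qquad \mathbb P(\Delta_{i,t}>x)\le(1+e^{-L})\,Z_i(x;e_i).\tag{4}$$

*Proof.* See Section V. ∎

**Corollary 1.** *Under Assumption 1, let $K\ge3$ and $K'=K+\lceil CK^{2/3}\ln^{1/3}K\rceil$. For all penalties and energy budgets,*
$$\mathrm{OPT}(K')\le\big(1+e^{-K^{1/3}}\big)\,\mathrm{LB}(K).$$
*Moreover, for every policy on $K$ channels, the scheduler of Theorem 2 can be run on $K'$ channels so that no access point spends more energy. Its $\bar A_i(f)$ is then at most $1+e^{-K^{1/3}}$ times that of the given policy, for all $i$ and all penalties $f$ simultaneously.*

*Proof.* Apply Theorem 2 with $\rho=K$ and $L=K^{1/3}\ln^{2/3}K$. Take $(e_i)$ to be any feasible point of Problem 2 for the first claim, and the vector from Theorem 1 for the second. Every penalty is a nonnegative combination of a constant and indicators $\mathbf 1_{\{v>x\}}$. ∎

### B. Spare Channels Are Necessary

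For $p\in(0,1)$, define $\rho^\star(1,p)=0$ and, for $K\ge2$,
$$\rho^\star(K,p)=\frac{\ln(1/p)}{(1-p)\ln\dfrac{1-p}{p^{1/K}-p}}.$$

**Theorem 3.** *Fix a common erasure probability $p\in(0,1)$.*

*(i) We have $\rho^\star(K,p)<K$. For every $\rho>\rho^\star(K,p)$ and every $R$, there are identical access points with a two-step requirement, and threshold policies of total energy at most $\rho$, with the following property. Every policy on $K$ channels has total average age at least $R$ times that of the threshold policies. Hence $\mathrm{OPT}(K)/\mathrm{LB}(K)$ is unbounded for every $K$.*

*(ii) Let $\rho$ exceed an absolute constant, let $L$ satisfy (3), and let $K\le\rho+\frac12\sqrt{\rho L}$. Then there is an instance with constant requirements and $\sum_ie_i=\rho$ in which no policy on $K$ channels satisfies the tail bound in (4).*

*Both statements hold even if the policy may use unlimited energy.*

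*Proof.* See Appendix E. ∎

**Remark.** Assumption 1 cannot simply be dropped. Take $K+1$ access points with $p_i=0$ and $W_i\equiv1$, and let their thresholds be distinct primes $k_i$, with $\mu=1$. The total load can be arbitrarily small. Now (4) forces every gap between deliveries to be at most $k_i$, and all but a zero-density set of gaps to equal $k_i$. Some window of length $\prod_ik_i$ is then exactly periodic for all access points. By the Chinese remainder theorem, it contains a slot with $K+1$ transmissions.

## V. The Scheduler and the Proof of Theorem 2

Access points with $e_i=0$ stay silent and are ignored below.

### A. Parameters

For a constant $C_1=C_1(\gamma)$, set
$$\kappa=\frac2\gamma+4,\qquad G=\Big\lceil\sqrt{\rho/L}\Big\rceil,\qquad y=C_1L,\qquad d=\Big\lceil\frac{60\kappa y}{\gamma^2}\Big\rceil,$$
$$r=\frac\rho G+1,\qquad c=\lceil r\rceil+7d,\qquad Y_m=y\,2^{m/G},\qquad \beta_m=e^{-\kappa Y_m}.$$
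By (3), we have $G\le\rho\le G^2L$, $L\ge\ln\rho$ and $L\ge\frac G2\ln\rho$.

Choose $C_1$ so large that $y\ge20G$, $y\ge L+\ln(4/\gamma)$, and
$$100\,G\,m^2(\rho+5m)\,Y_m\le\exp\Big(\frac{\gamma Y_m}{160G}\Big)\qquad\text{for all }m\ge1.\tag{5}$$
To see that this is possible, put $\varphi=Y_m/G\ge\frac{C_1}2\ln\rho$ and note that $m\le Y_m$. The left side of (5) is at most $600\rho^5\varphi^4\le600\varphi^4e^{10\varphi/C_1}$. For large $C_1$, this is at most $e^{\gamma\varphi/160}$ whenever $\varphi\ge C_1/2$.

We will also use
$$c\le10Gd,\qquad d\ge1200\,\kappa G/\gamma^2.\tag{6}$$

Divide the access points into groups $g=0,\dots,G-1$ by adding each one to the group of least total $e_i$. Since $e_i\le1$, every group has load at most $r$.

The scheduler uses $G+1$ *pools* of $c$ channels, numbered $0,\dots,G$, together with $Gd$ *overflow channels* and one *priority channel*. The total is
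$$(G+1)c+Gd+1\le\rho+\rho/G+20Gd\le\rho+C\sqrt{\rho L}.$$

### B. Shadows and Recovery Jobs

Each access point runs a *shadow*. This is a private-channel copy of its threshold policy, started in stationarity. Let $V_{i,t}$ be the shadow's age. The access point has two modes and starts in the first.

*Tracking.* The shadow uses the real measurement count. Whenever the shadow transmits, the access point requests a channel. If the request is served, the shadow uses the real outcome. If it is denied, the shadow uses a simulated outcome. A denied request with a simulated success starts a recovery.

*Recovery.* The shadow runs on simulated counts and outcomes. The access point carries out the job defined next. After a real delivery, it returns to tracking.

Every shadow delivery defines a *job*, whether or not it starts a recovery. Suppose that access point $i$, in group $g$, has a shadow delivery in slot $\tau\ge1$ at age $v=V_{i,\tau}$. For $u>\tau$, the job's *weight* and *level* are
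$$w(u)=W_i(v+u-\tau),\qquad \ell(u)=\sum_{\tau<u'\le u}w(u').$$
The weight is nonincreasing in $u$.

The job passes through the *classes* $m=g,\,g+G,\,g+2G,\dots$ during the intervals
$$I_g=\{u>\tau:\ell(u)\le Y_g\},\qquad I_m=\{u:Y_m/2<\ell(u)\le Y_m\}\quad(m\ge G).$$
Its *entry* into class $m$ is the first slot of $I_m$. Since $w\le1$, for $m\ge G$ the entry comes more than $Y_m/2$ slots after $\tau$, and
$$Y_m/4\le\sum_{u\in I_m}w(u)\le Y_m.\tag{7}$$

A job that starts a recovery is *active* until the next real delivery. An active job is silent during $I_g$. After that, it requests a channel in slot $u$ whenever $\Lambda_{i,u}\ge D_i(v+u-\tau)$, which has probability $w(u)$.

### C. Channel Assignment

**Algorithm 1 (one slot).**

1. Give the priority channel to the tracking request with the smallest $\sigma_i(V_{i,t})$.
2. From each group $g$, send up to $c-d$ of the other tracking requests to pool $g$, as class $g$. Send the rest to the overflow channels, which serve up to $Gd$ of them.
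3. Send each recovery request of class $m$ to pool $m\bmod(G+1)$.
4. In each pool, serve the $c$ highest-ranked requests. A higher class ranks first. Within a recovery class, a later entry ranks first.

Ties are broken by index.

**Remark.** Three features drive the proof. First, because later entries rank first, a job never waits for an older backlog in its own class. Second, one access point can enter a high class only at widely spaced times, so overloading that class takes many independent shadows. Third, class $m$ feeds class $m+G$ but is displaced only by classes $m+G+1$ and above. Congestion therefore cannot sustain itself by displacing the class that feeds it. This is why there is one more pool than there are groups.

### D. Proof of Theorem 2

**Probability space.** For each access point and slot, draw two independent pairs consisting of a measurement count and a channel outcome. The first pair drives the shadow, and the second drives recoveries. The real pair is the first in tracking mode and the second in recovery mode. The mode depends only on the past, so this construction has the correct law. In particular, the shadow trajectories are stationary, mutually independent, and independent of all recovery variables.

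For a set $\mathcal A$ of access points, $\mathbb P_{\mathcal A}$ denotes probability conditional on their entire shadow trajectories.

**Feasibility and energy.** Let $A_{i,t}=V_{i,t}$ during tracking, and $A_{i,t}=v+t-\tau$ during a recovery. By induction, $\Delta_{i,t}\le A_{i,t}$. Each request satisfies $\Lambda_{i,t}\ge D_i(A_{i,t})\ge D_i(\Delta_{i,t})$, so the distortion requirement is met.

A real delivery either coincides with a shadow delivery or ends the recovery started by an earlier one. This matching is injective. Every transmission succeeds with probability $1-p_i$, so $\bar E_i\le e_i$.

**Congestion estimates.** For $m\ge G$, let $B_m(t)$ be the event that slot $t$ has at least $d$ requests of classes $m$ or higher. Let $H_{i,m}(t)$ be the sum of $w(t)$ over all jobs of access point $i$, active or not, for which $t\in I_m$.

**Lemma 1.** *We have $\mathbb EH_{i,m}(t)\le e_iY_m$. Also, $H_{i,m}(t)\le5Y_m$ for every shadow trajectory.*

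*Proof.* See Appendix B. ∎

A job is *starved in class $g<G$* if it starts a recovery. For $m\ge G$, call a slot $u\in I_m$ *open* for the job if fewer than $c-d$ requests of other access points outrank it in its pool. The job is *starved in class $m$* if the open slots carry less than a fraction $d/c$ of $\sum_{u\in I_m}w(u)$. These definitions also apply to inactive jobs.

**Lemma 2.** *Consider a job of an access point in $\mathcal A$ and one of its classes $m$, where $|\mathcal A|\le m+G+1$. Suppose that $\mathbb P_{\mathcal A}(B_{m+G+1}(u))\le\beta_{m+G+1}$ for $u=\tau$ if $m<G$, and for all $u\in I_m$ if $m\ge G$. Then*
$$\mathbb P_{\mathcal A}(\text{the job is starved in class }m)\le20G\,\beta_{m+G+1}.$$

*Proof.* See Appendix C. ∎

**Lemma 3.** *For all $t\ge1$, $m\ge G$ and $|\mathcal A|\le m$, we have $\mathbb P_{\mathcal A}(B_m(t))\le\beta_m$.*

*Proof.* See Appendix D. ∎

**The tail bound.** Fix an access point $i$ in group $g$, and omit its index. Condition on its shadow, and consider a job with parameters $(\tau,v)$. Fix $t>\tau$ and put $x=v+t-\tau$.

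Let $F_g$ be the event that the job starts a recovery. For its later classes $m$, let $F_m\subset F_g$ be the event that one of its requests in $I_m$ is denied before $t$. We bound $\mathbb P_{\{i\}}(F_m)$ in two ways.

First, $F_g$ implies that the priority channel went elsewhere in slot $\tau$. So some other shadow $j$ transmitted with $\sigma_j(V_{j,\tau})\le\sigma(v)$. By (2), this has probability at most $e_j\sigma(v)$ for each $j$. Hence
$$\mathbb P_{\{i\}}(F_m)\le\rho\,\sigma(v).$$

Second, a recovery request of class $m$ is denied only if other access points make at least $c$ requests of classes $m$ or higher. Those requests are independent of the job's current measurement count. Lemma 3 and (7) then give
$$\mathbb P_{\{i\}}(F_m)\le Y_m\beta_m.$$
This also holds for $m=g$, by Lemmas 2 and 3 and $Y_g\ge20G$. Taking the geometric mean of the two bounds,
$$\mathbb P_{\{i\}}(F_m)\le\sqrt{\rho\,\sigma(v)\,Y_m\beta_m}.\tag{8}$$

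Suppose the job is still active at the start of slot $t$, and let $m$ be the last class for which $F_m$ occurs. Every request after $I_m$ and before $t$ was served. So none of these slots had both a sufficient count and a successful outcome. These recovery variables are independent of $F_m$.

By Assumption 1, $1-(1-p)w(u)\ge e^{-w(u)/\gamma}$, and the weights up to the end of $I_m$ sum to at most $Y_m$. The probability of no such success is therefore at most
$$e^{Y_m/\gamma}\prod_{\tau<u<t}\big(1-(1-p)w(u)\big)=e^{Y_m/\gamma}\,\frac{\sigma(x)}{\sigma(v+1)}.$$
The equality uses $v\ge k$.

Our parameters give
$$e^{Y_m/\gamma}\sqrt{\rho Y_m\beta_m}=\sqrt{\rho Y_m}\,e^{-2Y_m}\le e^{-Y_m}.$$
Combining this with (8) and summing over $m=g,g+G,\dots$ yields
$$\mathbb P_{\{i\}}(\text{the job is active at }t)\le2e^{-y}\sqrt{\sigma(v)}\;\frac{\sigma(x)}{\sigma(v+1)}.$$

A job with parameters $(\tau,v)$ exists with probability $z(v)s(v)$. For fixed $t$ and $x$, the value of $v$ determines $\tau$. Thus
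$$\mathbb P(\text{recovery at }t,\ A_t=x)\le2e^{-y}z(x)\sum_v\frac{s(v)}{1-s(v)}\sqrt{\sigma(v)}.$$
Here $1-s(v)\ge\gamma$ and $s(v)\sqrt{\sigma(v)}\le2\big(\sqrt{\sigma(v)}-\sqrt{\sigma(v+1)}\big)$. So the sum is at most $2/\gamma$.

During tracking, $A_t=V_t$, and $V_t$ has law $z$. Therefore
$$\mathbb P(A_t=x)\le\Big(1+\frac4\gamma e^{-y}\Big)z(x)\le(1+e^{-L})\,z(x).$$
Since $\Delta_t\le A_t$, this proves (4). ∎

## VI. Conclusion

Under Assumption 1, the single-link threshold policies of [2] determine what a large network can achieve. They bound the age tails of every network policy from below. With a vanishing fraction of spare channels, all these bounds are attained together within a factor tending to one, with no extra energy. Some spare capacity is unavoidable.

The number of spare channels has the optimal order in the accuracy range (3). For a fixed factor such as 2, we have not determined the optimal number. It lies between $K-\rho^\star(K,p)$ and $O(K^{2/3}\ln^{1/3}K)$. Our constants are large and have not been optimized. Time-correlated measurement counts, and requirements that loosen with the age, are not covered.

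## References

[1] S. Kaul, M. Gruteser, V. Rai and J. Kenney, "Minimizing age of information in vehicular networks," *IEEE SECON*, 2011.

[2] G. Yao, C.-C. Wang and N. B. Shroff, "Age minimization with energy and distortion constraints," arXiv:2302.13479, 2023.

[3] I. Kadota, A. Sinha, E. Uysal-Biyikoglu, R. Singh and E. Modiano, "Scheduling policies for minimizing age of information in broadcast wireless networks," *IEEE/ACM Trans. Netw.*, 2018.

[4] A. R. Rajagopalan, J. Ni and V. Tripathi, "Optimizing information freshness for wireless local area networks with multiple APs," arXiv:2604.23796, 2026.

[5] H. Tang, J. Wang, L. Song and J. Song, "Minimizing age of information with power constraints: Multi-user opportunistic scheduling in multi-state time-varying channels," *IEEE J. Sel. Areas Commun.*, 2020.

[6] A. Maatouk, S. Kriouile, M. Assaad and A. Ephremides, "On the optimality of the Whittle's index policy for minimizing the age of information," *IEEE Trans. Wireless Commun.*, 2021.

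[7] V. Tripathi and E. Modiano, "A Whittle index approach to minimizing functions of age of information," *Allerton Conf.*, 2019.

[8] J. Niño-Mora, "Age of information cost minimization with no buffers, random arrivals and unreliable channels: A PCL-indexability analysis," arXiv:2601.13130, 2026.

[9] X. Zhou, I. Koprulu and A. Eryilmaz, "Age-optimal multi-channel-scheduling under energy and tolerance constraints," arXiv:2301.00562, 2023.

[10] G. Karevvanavar, R. V. Bhat and N. Pappas, "Version AoI optimization under power and general distortion constraints in uplink NOMA," arXiv:2603.28631, 2026.

[11] Y. Hong, Q. Xie, Y. Chen and W. Wang, "Restless bandits with average reward: Breaking the uniform global attractor assumption," *NeurIPS*, 2023.

[12] B. Kalyanasundaram and K. Pruhs, "Speed is as powerful as clairvoyance," *J. ACM*, 2000.

[13] A. L. Stolyar and K. Ramanan, "Largest weighted delay first scheduling: Large deviations and optimality," *Ann. Appl. Probab.*, 2001.

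[14] S. Halfin and W. Whitt, "Heavy-traffic limits for queues with many exponential servers," *Oper. Res.*, 1981.

## Appendix A: Proof of Theorem 1

Choose a sequence $T\to\infty$ along which all the limits
$$e_i=\lim\frac1T\sum_{t\le T}\mathbb Eu_{i,t},\qquad x_i(v)=\lim\frac1T\sum_{t\le T}\mathbb P(\Delta_{i,t}=v)$$
exist. Then $e_i\le\bar E_i$ and $\sum_ie_i\le K$. Omitting $i$, the age dynamics give
$$x(1)=(1-p)e,\qquad \big(1-(1-p)W(v)\big)x(v)\le x(v+1)\le x(v),\qquad\sum_vx(v)\le1.\tag{9}$$
These relations imply $e\le e^{\max}$. If $e=0$, then $x\equiv0$.

Otherwise, let $z$ be the age law of the threshold policy with energy $e$. For $v\le k$, we have $x(v)\le x(1)=z(v)$. For $v>k$, the law $z$ meets the lower bound in (9) with equality. So once $x(v)>z(v)$, this inequality persists at all larger ages.

Fix $n$. Either $x(v)\le z(v)$ for all $v\le n$, or $x(v)\ge z(v)$ for all $v>n$. In both cases,
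$$1-\sum_{v\le n}x(v)\ge Z(n;e).$$
This also holds when $e=0$. The left side is the limiting frequency of ages above $n$. Now write
$$f(v)=f(1)+\sum_{n\ge1}\big(f(n+1)-f(n)\big)\mathbf 1_{\{v>n\}}$$
and apply Fatou's lemma. ∎

## Appendix B: Proof of Lemma 1

In each slot, a job with shadow age $v$ is created with probability $z(v)s(v)$. For fixed $v$, summing its class-$m$ weight at $t$ over the possible creation slots gives at most $Y_m$, by (7). Hence, by (2),
$$\mathbb EH_{i,m}(t)\le Y_m\sum_vz(v)s(v)\le e_iY_m.$$

For the second bound, describe each contributing job by $v$ and $n=t-\tau\ge1$. It contributes $W(n+v)$ and satisfies
$$\sum_{a=v+1}^{v+n}W(a)\le Y_m.\tag{10}$$
The shadow's cycles are disjoint, so any older job has $n'\ge n+v$. Thus the intervals $(n,n+v]$ are disjoint.

Consider first the jobs with $v>n/2$. Their successive values of $n$ grow by a factor of at least $3/2$. By (10), each contributes at most $Y_m/n$. Their total is at most $3Y_m$.

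Now consider the jobs with $v\le n/2$ and $2^b\le v<2^{b+1}$, for a fixed $b\ge0$. Let $(v_*,n_*)$ be the oldest. Each of them has $n\ge2^{b+1}>v_*$, so its interval $(n,n+v]$ lies in $(v_*,v_*+n_*]$. The sum of $W$ over its interval is at least $2^bW(n+v)$. By (10) for the oldest job, these jobs contribute at most $2^{-b}Y_m$. Summing over $b$ gives $2Y_m$. ∎

## Appendix C: Proof of Lemma 2

We use Bernstein's inequality in the following form. If $X$ is a sum of independent variables in $[0,b]$ and $\mathbb EX\le\nu$, then
$$\mathbb P(X\ge\mathbb EX+a)\le\exp\Big(-\frac{a^2}{2b(\nu+a)}\Big).\tag{11}$$
Write $\beta=\beta_{m+G+1}$ and $B(u)=B_{m+G+1}(u)$.

**Case $m<G$.** Pool $m$ receives at most $c-d$ tracking requests, and all its other requests have class at least $m+G+1$. So the request in slot $\tau$ is denied only if $B(\tau)$ occurs or more than $Gd$ requests go to the overflow channels.

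In the second event, there is a set $\Gamma$ of groups whose shadows make more than $|\Gamma|r+Gd$ transmissions in slot $\tau$. Remove the access points in $\mathcal A$, of which there are at most $2G$. The remaining count is a sum of independent indicators with mean at most $\rho$, and it exceeds its mean by at least $Gd/2$.

Apply (11) and a union bound over $\Gamma$, using $\rho\le G^2L$ and $L\le d$. The probability is at most
$$2^Ge^{-d/12}\le e^{-4\kappa y}=\beta_{2G}\le\beta.$$
So the starvation probability is at most $2\beta$.

**Case $m\ge G$.** Let $w$ and $I_m$ belong to the given job. Put $S=\sum_{u\in I_m}w(u)$ and $\eta=d/c$. By Markov's inequality and (6),
$$\mathbb P_{\mathcal A}\Big(\sum_{u\in I_m}w(u)\mathbf 1_{B(u)}>\eta S\Big)\le\frac\beta\eta\le10G\beta.\tag{12}$$

Call a transmission *relevant* if it occurs during $I_m$ and belongs to a class-$m$ job whose entry is no earlier than that of the given job. Let $X$ be the sum of $w(u)$ over relevant transmissions, where $u$ is the slot of the transmission.

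In a slot that is not open, at least $c-d$ served requests outrank the given job. Unless $B(u)$ occurs, at least $c-2d$ of them are relevant. So, outside the event in (12), starvation implies
$$X\ge(c-2d)(1-2\eta)S\ge(c-4d)S\ge(r+3d)S.\tag{13}$$

Let $X'$ be the sum of $w(u)/(1-p_j)$ over the successful relevant transmissions, where $j$ is the sender. Given all shadows, $X-X'$ is a sum of martingale differences. Slot $u$ contributes at most $c$ of them, each with range at most $w(u)/\gamma$. The Azuma–Hoeffding inequality gives
$$\mathbb P_{\mathcal A}(X-X'\ge dS)\le\exp(-2\gamma^2d^2S/c).\tag{14}$$

Each job succeeds at most once, and $w$ is nonincreasing. So we can bound $X'$ by moving each success back to its job's entry into class $m$.

The recoveries of one access point are successive. Their entries into class $m$ are therefore more than $Y_m/2$ slots apart. Within $I_m$, the first such entry has weight at most 1. Each later one has weight at most the average of $w$ over the preceding gap. These weights sum to at most $1+2S/Y_m\le3$.

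It follows that $X'\le\sum_jU_j$, where $j$ ranges over the group of the given job and
$$U_j=\frac1{1-p_j}\min\Big\{3,\ \sum_{\substack{\text{jobs of }j\text{ that enter}\\ \text{class }m\text{ at a slot }u\in I_m}}w(u)\Big\}.$$
This sum includes inactive jobs. Hence, under $\mathbb P_{\mathcal A}$, each $U_j$ with $j\notin\mathcal A$ depends only on shadow $j$.

These variables are independent and lie in $[0,3/\gamma]$. By stationarity and (2), the expected number of jobs of $j$ entering class $m$ in a given slot is at most $(1-p_j)e_j$. So $\mathbb EU_j\le e_jS$, and the means sum to at most $rS$.

Since $|\mathcal A|\le3m\le3Y_m\le12S$, the access points in $\mathcal A$ contribute at most $36S/\gamma\le dS$. By (11),
$$\mathbb P_{\mathcal A}\big(X'\ge(r+2d)S\big)\le\exp\big(-\gamma d^2S/(6c)\big).\tag{15}$$

By (6), (7), (14) and (15), the event (13) has probability at most
$$2\exp\Big(-\frac{\gamma^2d\,Y_m}{240G}\Big)\le2e^{-5\kappa Y_m}\le\beta,$$
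where we used $Y_{m+G+1}\le4Y_m$. Adding (12) completes the proof. ∎

## Appendix D: Proof of Lemma 3

We use induction on $t$, for all $m$ and $\mathcal A$ together. There are no recovery requests in slot 1.

Call a request of class $n$ *starved* if its job was starved in class $n-G$. If $B_m(t)$ occurs, then among the requests of classes $n\ge m$ in slot $t$, either one is starved or at least $d$ are not.

By Lemma 1, for $n\ge m$,
$$\sum_i\mathbb E_{\mathcal A}H_{i,n}(t)\le(\rho+5n)Y_n.\tag{16}$$

**A starved request.** Consider a job of access point $i$ with $t\in I_n$, and condition on the shadows in $\mathcal A\cup\{i\}$. This set has at most $n+1$ members. Starvation in class $n-G$ concerns only slots before $t$. So the induction hypothesis and Lemma 2 bound its probability by $20G\beta_{n+1}$.

Independently, the job's measurement count in slot $t$ is sufficient with probability $w(t)$. Also,
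$$\beta_{n+1}\le\beta_n\exp\Big(-\frac{\kappa Y_n\ln2}{G}\Big)\le\beta_m\exp\Big(-\frac{\gamma Y_n}{160G}\Big).$$
By (16) and (5), the probability of a starved request is at most
$$\sum_{n\ge m}20G(\rho+5n)Y_n\,\beta_{n+1}\le\beta_m\sum_{n\ge1}\frac1{5n^2}\le\frac{\beta_m}2.\tag{17}$$

**At least $d$ requests that are not starved.** Such requests have classes $n\ge2G$, because every active job was starved in its first class.

Condition on all shadows. Fix $d$ jobs of distinct access points, indexed by $a=1,\dots,d$, with weights $w_a$ and classes $n_a\ge\max\{m,2G\}$ in slot $t$. For $u$ in the interval $I_{n_a-G}$ of job $a$, define two indicators:

- $O_a(u)=1$ if fewer than $c-d$ requests from outside these $d$ access points outrank job $a$ in its pool.
- $\xi_a(u)=1$ if the job's recovery count is sufficient and its recovery outcome is a success.

An open slot has $O_a(u)=1$. If $O_a(u)=1$, then any request of job $a$ is served, since the other fixed access points add at most $d-1$ requests.

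Given the past and the variables of the outside access points, the $O_a(u)$ are determined. The $\xi_a(u)$ are then independent, with means at least $\gamma w_a(u)$. Conditioning slot by slot gives
$$\mathbb E\prod_{a,u}\big(1-O_a(u)\xi_a(u)\big)e^{\gamma w_a(u)O_a(u)}\le1.$$

Suppose that all $d$ jobs are active at $t$ and none was starved in its preceding class. Then every factor $1-O_a(u)\xi_a(u)$ equals 1. Moreover, by (6) and (7),
$$\sum_uw_a(u)O_a(u)\ge\frac dc\cdot\frac{Y_{n_a-G}}4\ge\frac{Y_{n_a}}{80G}.$$
The recovery counts in slot $t$ are independent of these events. So the probability that all $d$ jobs make requests that are not starved is at most
$$\prod_aw_a(t)\,e^{-\gamma Y_{n_a}/(80G)}.$$

Sum over the choices of jobs and average over the shadows outside $\mathcal A$. The access points are distinct, so the expectation factors. By (16), (5) and (6), the result is at most
$$\Big(\sum_{n\ge m}(\rho+5n)Y_n\,e^{-\gamma Y_n/(80G)}\Big)^d\le\Big(\tfrac12e^{-\gamma Y_m/(160G)}\Big)^d\le\frac{\beta_m}2.$$
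Together with (17), this completes the induction. ∎

## Appendix E: Proof of Theorem 3

**(i)** Put $\theta=\ln(1/p)$. Let $X_1,X_2,\dots$ be independent geometric variables with mean $1/(1-p)$, and let $I$ be their Cramér rate function. Then
$$\ln\mathbb Ee^{\theta X_1/K}=\ln\frac{1-p}{p^{1/K}-p},$$
which is $+\infty$ for $K=1$. Strict Jensen's inequality gives $\rho^\star(K,p)<K$.

Since $\rho>\rho^\star(K,p)$, Legendre duality provides $a>1/(1-p)$ with
$$\theta\Big(\frac aK-\frac1{(1-p)\rho}\Big)>I(a)\ge0.\tag{18}$$
For large $N$, set
$$k=\Big\lceil\frac N{(1-p)\rho}\Big\rceil,\qquad T=\Big\lfloor\frac{aN}K\Big\rfloor,\qquad\omega=p^{(T-k)/2},\qquad P_0=\mathbb P\Big(\sum_{j\le N}X_j>KT\Big).$$
Cramér's theorem gives $P_0\ge e^{-NI(a)-o(N)}$. By (18), both $1/\omega$ and $P_0/\omega^2$ grow exponentially in $N$.

Give each of $N$ access points two sensors. One always reports, and the other reports with probability $\omega$. Require one measurement at ages up to $T$, and two at greater ages.

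The threshold policy with parameters $k$ and $\mu=1$ has energy at most $1/((1-p)k)\le\rho/N$. Its average age is at most
$$T+p^{T-k}\Big(\frac T{(1-p)\omega}+\frac1{(1-p)^2\omega^2}\Big)=O(N).$$
So the threshold policies have total average age $O(N^2)$.

Now take any policy on $K$ channels, and let $b_t$ be the probability that some age exceeds $T$ in slot $t$. The next $T$ slots contain at most $KT$ transmissions. Given any past, fewer than $N$ of them succeed with probability at least $P_0$, and then some age exceeds $T$ in slot $t+T$. An access point whose age already exceeds $T$ has no delivery in those slots with probability at least $1-\omega T$. Therefore
$$b_{t+T}\ge b_t(1-\omega T)+(1-b_t)P_0.$$
Averaging over $t$, every limit point of the time averages of $b_t$ is at least $P_0/(P_0+\omega T)$.

An access point whose age exceeds $T$ has no delivery for another $\lfloor1/(2\omega)\rfloor$ slots with probability at least $1/2$. The total average age is thus at least
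$$\frac12\Big\lfloor\frac1{2\omega}\Big\rfloor\frac{P_0}{P_0+\omega T}\ge\frac1{16}\min\Big\{\frac1\omega,\ \frac{P_0}{\omega^2T}\Big\}.$$
This is exponential in $N$, which proves the claim. Taking $\rho=K$ and $E_i=1$ gives the statement about $\mathrm{OPT}(K)/\mathrm{LB}(K)$.

**(ii)** Give each of $N$ access points one sensor that reports with probability $\rho/N$, and let $D\equiv1$. Take $k=\mu=1$. Then $e_i=\rho/N$ and $Z_i(x;e_i)=(1-s)^x$, where $s=(1-p)\rho/N$.

Any policy makes at most $\rho(1-\phi_N)$ transmissions per slot in expectation, where
$$\phi_N=\frac1\rho\,\mathbb E\big(\mathrm{Bin}(N,\rho/N)-K\big)^+\ \longrightarrow\ \phi=\frac1\rho\,\mathbb E\big(\mathrm{Poi}(\rho)-K\big)^+.$$
By (9), some access point has $x(v)\le s(1-\phi_N)$ for all $v$. Its limiting frequency of ages above $\lfloor\phi/s\rfloor$ is at least $1-\phi(1-\phi_N)$. As $N\to\infty$, the ratio of this bound to the corresponding threshold tail tends to
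$$(1-\phi+\phi^2)e^\phi\ge1+\phi^2/2.$$

Let $n=\lfloor\rho+\frac12\sqrt{\rho L}\rfloor+1$, so that $n>K$. For large $\rho$, we have $\rho<n\le2\rho$ and $(n-\rho)^2\le\rho L/2$. Stirling's bound gives
$$\phi\ge\frac{\mathbb P(\mathrm{Poi}(\rho)=n)}\rho\ge\frac{\exp\big(-(n-\rho)^2/(2\rho)\big)}{e\rho\sqrt n}.$$
Hence $\phi^2/2\ge e^{-L/2}/(4e^2\rho^3)$. Since $L\ge\rho^{1/3}$, this exceeds $e^{-L}$ for large $\rho$. So the tail bound in (4) fails for large $N$. ∎
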